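# How Much Can a Symmetry Help MCMC? Counting Invariants Decides the Cost of Sampling Lipschitz Plurisubharmonic Targets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Markov chains built from group moves are meant to turn the symmetries of a target into faster inference. We determine, up to polynomial changes in the parameters, how much a given symmetry can achieve for a large class of non-convex targets. These are the densities $e^{-\varphi}$ on the unit ball of $\mathbb C^n$, where $\varphi$ is plurisubharmonic, $L$-Lipschitz with $L\ge n$, and invariant under a compact group $K\subset U(n)$. Let $N_K(D)$ be the dimension of the space of $K$-invariant holomorphic polynomials of degree at most $D$. We sample and integrate every such target to accuracy $\varepsilon$ with $N_K(3L^2)^4\,\mathrm{poly}(L,1/\varepsilon)$ evaluations of $\varphi$. Conversely, every algorithm needs at least $N_K(D)/3-1$ evaluations once $L\ge270\,nD\log(180D)$. So a family of groups permits sampling with polynomially many evaluations if and only if it has polynomially many invariants. The targets may be multimodal, and no warm start is needed. The algorithm runs one replica for each invariant and couples the replicas by a determinant, which gives the joint chain a spectral gap.

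## 1 INTRODUCTION

Shariff, György and Szepesvári (2015), building on Liu and Sabatti (2000), developed Metropolis-Hastings (MH) algorithms whose proposals are random elements of groups acting on the state space. They proved detailed balance, and their experiments showed that moves adapted to the symmetries of a target can be decisive. They left open which symmetries make inference tractable. The usual answer, from lifted inference (Niepert, 2012), is that a symmetry collapses each orbit to a point. On that view a one-dimensional group saves only one dimension.

We show that, for Lipschitz plurisubharmonic potentials on the ball, the relevant quantity is the number of invariant holomorphic polynomials. It governs both an algorithm (Theorem 3) and a lower bound (Theorem 4), for every compact group of unitary maps.

Polynomial-time sampling is classical for convex bodies and log-concave densities (Dyer et al., 1991; Applegate and Kannan, 1991). It extends to star-shaped bodies with a large kernel (Chandrasekaran et al., 2010). Vempala and Wibisono (2026) treat bodies with a Poincaré inequality and controlled volume growth, from a warm start. Our targets can have exponentially large Poincaré constants. For targets with a few slow modes, Koehler et al. (2025) initialize the chain with samples from the target, and Schweizer (2012) requires control of how the mode weights change during annealing. We need neither.

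The analysis comes from the $L^2$ method of Hörmander (1965), which controls a function up to a holomorphic one. Removing that holomorphic part by symmetry is an idea of Berndtsson (1998). To our knowledge the closest work is that of Chafaï (2026), who combines this method with a Vandermonde transform to prove a Poincaré inequality for the Ginibre gas and some rotationally invariant perturbations of it. Related arguments appear in Berman (2018) and in Boursier and Leblé (2026). When the only invariants are the constants, fast mixing is a short step from these ideas. Our contribution is the general case, in which we introduce a determinant artificially to remove slow modes and then recover the original target from the resulting gas.

We borrow two further tools: the dual certificates that Kook and Vempala (2026) use for coordinate samplers, and the interpolation estimator of Ermakov and Zolotukhin (1960). The determinantal sampler of Rezaei and Oveis Gharan (2019) redraws a whole point from its conditional law, which here would be a high-dimensional sampling problem. Our chain redraws one complex coordinate.

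Section 2 states the problem. Section 3 describes the replica chain, and Section 4 applies it to symmetric targets. Section 5 gives the lower bound, Section 6 lists examples, and Section 7 concludes. All proofs are in the supplementary material.

## 2 MOTIVATION AND PROBLEM STATEMENT

A continuous function on an open subset of $\mathbb C^n$ is *plurisubharmonic* (psh) if it is subharmonic on every complex line. For smooth $\varphi$, this means that the Levi matrix $(\partial_j\bar\partial_k\varphi)$ is positive semidefinite. Convex functions are psh. So are $|f|$, $|f|^2$ and $\log(1+|f|^2)$ for every holomorphic $f$. The class is closed under sums and maxima.

Psh targets can be badly multimodal. The potential $\frac L2|z_1^2-\frac14|$ has two wells separated by a barrier of height $L/8$. Adding a similar term for each coordinate creates $2^n$ wells.

Now let a circle act on $\mathbb C^n$ in one of two ways:
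$$z\mapsto(e^{i\theta}z_1,\dots,e^{i\theta}z_n),\qquad z\mapsto(e^{i\theta}z_1,\dots,e^{i\theta}z_{n-1},e^{-i\theta}z_n).$$
Both orbit spaces have real dimension $2n-1$. Yet the first symmetry makes every Lipschitz psh target tractable, while the second leaves the problem exponentially hard. The difference is that the second action preserves the polynomials $z_jz_n$ for $j<n$, and wells can be built from them.

To state the problem, let $\mathbb B$ be the closed unit ball of $\mathbb C^n$, let $K\subset U(n)$ be a compact group, and let $L\ge n$ be an integer. Write $\mathcal F(K,L)$ for the class of $K$-invariant, $L$-Lipschitz functions $\varphi:\mathbb B\to\mathbb R$ that are psh in the interior. Given an evaluation oracle for $\varphi\in\mathcal F(K,L)$, we wish to sample from $P_\varphi$ and estimate $Z_\varphi$, where
$$P_\varphi(dz)=Z_\varphi^{-1}e^{-\varphi(z)}\,dz,\qquad Z_\varphi=\int_{\mathbb B}e^{-\varphi(z)}\,dz .$$
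Let $N_K(D)$ be the dimension of the space of $K$-invariant polynomials in $z_1,\dots,z_n$ of degree at most $D$. Constants are included, and conjugate variables are not allowed.

Our main cost is the number of evaluations of $\varphi$. We also count *operations*. One operation is any of the following:

- a step of exact real arithmetic, including elementary functions and the error function;
- a draw from an explicit univariate distribution;
- a draw from the Haar measure of $K$;
- an evaluation of one member of a basis of homogeneous $K$-invariant polynomials that is orthonormal for the standard complex Gaussian.

The last two items are how $K$ is presented to the algorithm.

## 3 GROUP MOVES ON ANTISYMMETRIC REPLICAS

We first work with an auxiliary family of measures on $\mathbb C^d$, where $d=n+1$. Points are written $x=(z_0,z)$. The group $\Gamma=K\times U(1)$ acts by $x\mapsto e^{i\theta}(z_0,kz)$.

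Fix $D\ge1$, and let $S$ be the space of $K$-invariant homogeneous polynomials of degree $D$ in $x$. Setting $z_0=1$ shows that $S$ has dimension $N=N_K(D)$. Note that $z_0^D\in S$. For a function $b$, put
$$\mu_b(dx)=\pi^{-d}e^{-|x|^2-b(x)}\,dx .$$
Multiplying the given invariants by normalized powers of $z_0$ yields a basis $h_1,\dots,h_N$ of $S$ that is orthonormal in $L^2(\mu_0)$.

### 3.1 The Replica Chain

A state is a list $X=(x_1,\dots,x_N)$ of $N$ replicas. The stationary law is
$$\nu_b(dX)\propto|\Delta(X)|^2\prod_{i=1}^N\mu_b(dx_i),\qquad \Delta(X)=\det\big(h_k(x_i)\big)_{i,k}.$$
This law does not depend on the choice of basis.

**Procedure 1.** Given $X$, do one of the following, each with probability $1/2$.

1. Apply an independent Haar-distributed element of $\Gamma$ to each replica, and permute the replicas uniformly at random.
2. Choose a replica and one of its $d$ complex coordinates uniformly at random. Redraw that coordinate from its conditional law under $\nu_b$.

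This is a mixture of rejection-free group moves in the sense of Shariff et al. (2015). The first group preserves the whole density. Each of the others is a copy of $\mathbb C$ acting by translation.

### 3.2 Recovering the Weights

The law $\nu_b$ keeps replicas in every well, however light the well is. It therefore hides the weights of the wells. These are encoded in the norm that $L^2(\mu_b)$ induces on $S$, and we recover that norm by following a path $(b_t)_{0\le t\le1}$ with $b_0=0$. Write $\|\cdot\|_t$ for the norm of $L^2(\mu_{b_t})$.

If $\Delta(X)\neq0$, let $I_Xf$ be the unique element of $S$ that agrees with $f$ at all the replicas.

**Procedure 2.** Given integers $T$ and $m$, do the following for $k=0,\dots,T-1$.

1. Put $\omega_k=\exp\big(-\tfrac12(b_{(k+1)/T}-b_{k/T})\big)$.
2. Draw $m$ independent states $X$ from $\nu_{b_{k/T}}$, using Procedure 1.
3. Let $\widehat U_k:S\to S$ be the average of the $m$ linear maps $h\mapsto I_X(\omega_kh)$.

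Return $\widehat U=\widehat U_0\widehat U_1\cdots\widehat U_{T-1}$.

### 3.3 Guarantees

We use a parameter $\Lambda\ge1$.

**Assumption 1.** *The function $b$ is nonnegative, $\Gamma$-invariant and $\Lambda$-Lipschitz. It vanishes for $|x|\ge\Lambda$, and $|x|^2/2+b(x)$ is psh.*

**Theorem 1.** *Under Assumption 1, Procedure 1 is reversible for $\nu_b$ and has spectral gap at least*
$$\frac1{60\,\Lambda^2d^{3/2}N}.$$
*Started from independent standard complex Gaussian replicas, it is within $\delta$ of $\nu_b$ in total variation after*
$$O\big(\Lambda^2d^{3/2}N^2\,(\Lambda^2+D\log(2ND/\delta))\big)$$
*steps. In expectation, one step needs $O(\Lambda^4)$ evaluations of $b$ and $\mathrm{poly}(\Lambda,d,D,N)$ operations.*

The reason for the gap is algebraic. A slow function $F$ makes $F\Delta$ nearly holomorphic. The symmetry moves then force $F\Delta$ to be close to an antisymmetric element of $S^{\otimes N}$. Since $\dim S=N$, the only such elements are the multiples of $\Delta$.

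**Assumption 2.** *Each $b_t$ satisfies Assumption 1, $b_0=0$, and $0\le b_t-b_s\le\Lambda^2(t-s)$ for $s\le t$.*

**Theorem 2.** *Suppose Assumption 2 holds and $0<\eta<1$. Take $T=\lceil12\Lambda^4/\eta\rceil$ and $m=\lceil T^3N^2/(\Lambda^4\eta)\rceil$. If the draws in Procedure 2 are exact, then with probability at least $1-\eta$,*
$$e^{-\eta}\|h\|_1\le\|\widehat Uh\|_0\le e^{\eta}\|h\|_1\qquad\text{for all }h\in S.\tag{1}$$

The error in (1) is relative and holds in every direction. Wells of exponentially small mass are therefore tracked as accurately as heavy ones.

## 4 EXPLOITING SYMMETRIES

Let $\varphi\in\mathcal F(K,L)$. After subtracting a constant we have $\varphi(0)=0$, so $|\varphi|\le L$. Set
$$A=3L^2,\qquad D=A-n-1,\qquad M=4A,\qquad r=e^{-(2L+1)/(2A)} .$$
Extend the potential to $\mathbb C^n$ by
$$\psi(w)=\begin{cases}\max\{\varphi(w),\ A\log|w|^2+L+1\},&|w|\le1,\\ A\log|w|^2+L+1,&|w|>1.\end{cases}$$
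For $x=(z_0,z)$ write $w=z/z_0$. Define
$$H(x)=|z_0|\,e^{\psi(w)/(2A)},\qquad b_t(x)=\max\{0,\ tMH(x)-|x|^2/2\},$$
where $H$ is extended continuously to $z_0=0$. Finally, let
$$u(x)=\mathbb 1\{H(x)\le1,\ |w|<r\}\,\exp\Big(\tfrac12|x|^2+\varphi(w)-\varphi(w/r)-\tfrac52\Big).$$

**Proposition 1.** *The path $(b_t)$ satisfies Assumption 2 with $\Lambda=6M$, and $0\le u\le1$. The image of the measure $u\,|z_0|^{2D}\mu_{b_1}$ under $x\mapsto w/r$ is $c\,e^{-\varphi(z)}dz$ on $\mathbb B$, where*
$$c=2\pi^{1-d}e^{-5/2}r^{2n}\int_0^1s^{2A-1}e^{-Ms}\,ds.$$
*Moreover, $cZ_\varphi\ge\|z_0^D\|_1^2/133$.*

**Procedure 3.** Given $\varphi$, sample from $P_\varphi$ as follows.

1. Run Procedure 2. Put $\widehat\rho(x)=\sum_{k=1}^N|(\widehat U^{-1}h_k)(x)|^2$ and $\widehat a=\|\widehat Uz_0^D\|_0^2$.
2. Draw $X$ from $\nu_{b_1}$ using Procedure 1, and let $x$ be its first replica.
3. With probability $u(x)|z_0|^{2D}/(\widehat a\,\widehat\rho(x))$, output $w/r$. Otherwise return to step 2.

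To estimate $Z_\varphi$, repeat steps 2 and 3 to find the acceptance frequency $\widehat p$, and return $N\widehat a\,\widehat p/c$.

**Theorem 3.** *Let $K\subset U(n)$ be compact, let $L\ge n$, and let $0<\varepsilon<1$. With suitable parameters, Procedure 3 does the following for every $\varphi\in\mathcal F(K,L)$. It outputs a point whose law is within $\varepsilon$ of $P_\varphi$ in total variation. It also estimates $Z_\varphi$ within a factor $1\pm\varepsilon$, with probability at least $1-\varepsilon$. It uses*
$$N_K(3L^2)^4\cdot\mathrm{poly}(L,1/\varepsilon)$$
*evaluations of $\varphi$ and $\mathrm{poly}(N_K(3L^2),L,1/\varepsilon)$ operations. The polynomials do not depend on $K$ or $n$.*

## 5 THE LIMITS OF SYMMETRY

Each additional invariant also provides a place to hide a well.

**Theorem 4.** *Let $K\subset U(n)$ be compact, let $D\ge1$, and let $L\ge270\,nD\log(180D)$. Suppose a randomized algorithm makes at most $q$ evaluations and does one of the following for every $\varphi\in\mathcal F(K,L)$:*

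- *it samples $P_\varphi$ within total variation distance $1/2$; or*
- *it estimates $Z_\varphi$ within a factor $2$, with probability at least $2/3$.*

*Then $q\ge N_K(D)/3-1$. This remains true if each evaluation reveals $\varphi$ on an arbitrarily small neighbourhood of the queried point.*

Together, the two bounds classify the symmetries that make this class tractable.

**Corollary 1.** *For a sequence of compact groups $K_n\subset U(n)$, the following are equivalent.*

1. *Every $\varphi\in\mathcal F(K_n,L)$ can be sampled within total variation distance $1/2$ using $\mathrm{poly}(n,L)$ evaluations.*
2. *Every such target can be sampled and integrated to accuracy $\varepsilon$ using $\mathrm{poly}(n,L,1/\varepsilon)$ evaluations and operations.*
3. *$N_{K_n}(D)$ is bounded by a polynomial in $n$ and $D$.*

## 6 EXAMPLES

Table 1 applies Corollary 1 to some familiar actions. The exponential lower bounds already hold for some $L$ polynomial in $n$.

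**Table 1: Cost of sampling $\mathcal F(K,L)$.**

| Action of $K$ | $N_K(D)$ | Cost |
|---|---|---|
| Trivial | $\binom{n+D}{n}$ | exponential |
| Circle rotating all coordinates | $1$ | polynomial |
| Circle fixing $k$ coordinates and rotating the rest | $\binom{D+k}{k}$ | polynomial for fixed $k$ |
| Circle with weights $(1,\dots,1,-1)$ | $\binom{n-1+\lfloor D/2\rfloor}{n-1}$ | exponential |
| Permutations of the coordinates | at least $\binom{2n}{n}$ at $D=n^2$ | exponential |
| Diagonal matrices of determinant one | $\lfloor D/n\rfloor+1$ | polynomial |
| $SU(k)$ multiplying $k\times k$ matrices on the left | $\lfloor D/k\rfloor+1$ | polynomial |

In the last row the orbit space has real dimension $k^2+1$, so collapsing orbits leaves a high-dimensional problem. But the only invariants are the polynomials in the determinant, and so $O(L^2/k+1)$ replicas suffice.

## 7 CONCLUSIONS AND FUTURE WORK

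For Lipschitz psh potentials on the ball, the value of a symmetry is measured by its invariant polynomials. One algorithm built from group moves attains polynomial cost for every family of groups for which any algorithm does.

The characterization is only up to polynomials. The upper bound counts invariants of degree $3L^2$, and the lower bound counts those of degree about $L/(n\log L)$. The exponents of $N_K$ are $4$ and $1$. The algorithm's cost is polynomial in $L$ and $1/\varepsilon$ rather than in their logarithms, and we do not claim that it is practical. The potential must also be psh, which excludes the localization and mapping posterior studied by Shariff et al. (2015). It remains to be seen whether determinantal replicas help with other targets whose slow modes lie in a known space of small dimension.

## SUPPLEMENTARY MATERIAL — PROOFS

Let $\mathcal O\subset L^2(\mu_b)$ be the closed subspace of holomorphic functions. Let $\mathcal O_j$ be the subspace on which $\bar\partial_jf=0$ in the sense of distributions. We first show that a function close to every $\mathcal O_j$ is close to $\mathcal O$.

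**Lemma 1.** *Under Assumption 1, every $g\in L^2(\mu_b)$ satisfies*
$$\operatorname{dist}(g,\mathcal O)^2\le\kappa\sum_{j=1}^d\operatorname{dist}(g,\mathcal O_j)^2,\qquad\kappa=30\Lambda^2\sqrt d .$$

*Proof.* Convolve $b$ with a Gaussian of standard deviation $s=1/(\Lambda\sqrt{2d})$ in each real coordinate, and call the result $\tilde b$. Then $|\tilde b-b|\le1$, and the second directional derivatives of $\tilde b$ are at most $\Lambda/s$ in absolute value. Put $\Phi=|x|^2+\tilde b$ and $\Phi_{j\bar k}=\partial_j\bar\partial_k\Phi$. Convolution preserves plurisubharmonicity, so
$$(\Phi_{j\bar k})\succeq\tfrac12I,\qquad \Phi_{j\bar j}\le1+\frac{\Lambda}{2s}\le\beta:=2\Lambda^2\sqrt d .$$
We prove the inequality in $L^2(e^{-\Phi})$ with constant $2\beta$. Returning to $\mu_b$ costs a factor $e^2$, and $2\beta e^2\le\kappa$.

The formal adjoint of $\bar\partial_j$ is $\delta_j=-\partial_j+\partial_j\Phi$, and $\bar\partial_k\delta_j-\delta_j\bar\partial_k=\Phi_{j\bar k}$. For smooth compactly supported $v$, put $v_j=\bar\partial_jv$ and $\square v=\sum_j\delta_jv_j$. Integrating by parts and using $\bar\partial_kv_j=\bar\partial_jv_k$ gives
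$$\langle\delta_jv_j,\delta_kv_k\rangle=\|\bar\partial_kv_j\|^2+\int\Phi_{j\bar k}\,v_j\overline{v_k}\,e^{-\Phi}.$$
We sum this identity over all pairs $(j,k)$, and separately over the pairs with $j=k$. The results are
$$\|\square v\|^2\ge\sum_j\Big(\|\bar\partial_jv_j\|^2+\tfrac12\|v_j\|^2\Big),\qquad
\sum_j\|\delta_jv_j\|^2\le\sum_j\Big(\|\bar\partial_jv_j\|^2+\beta\|v_j\|^2\Big).$$
Hence $\sum_j\|\delta_jv_j\|^2\le2\beta\|\square v\|^2$. Any $f_j\in\mathcal O_j$ is orthogonal to $\delta_jv_j$, so
$$|\langle g,\square v\rangle|=\Big|\sum_j\langle g-f_j,\delta_jv_j\rangle\Big|\le\Big(2\beta\sum_j\|g-f_j\|^2\Big)^{1/2}\|\square v\|.$$

It remains to check that the functions $\square v$ are dense in $\mathcal O^\perp$. They clearly lie in $\mathcal O^\perp$. Suppose $f\in L^2$ is orthogonal to all of them. Then $\square f=0$ weakly, and $f$ is smooth because $\square$ is elliptic. Pairing this equation with $\chi^2f$, for a real cutoff function $\chi$, gives $\|\chi\bar\partial f\|\le2\|f\bar\partial\chi\|$. Let $\chi$ increase to $1$ with $\sup|\nabla\chi|\to0$. This shows that $f\in\mathcal O$. □

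We will also use Andréief's identity, which follows by expanding both determinants:
$$\int\det(f_k(x_i))\,\overline{\det(g_k(x_i))}\,d\mu^{N}=N!\,\det\big(\langle f_k,g_l\rangle\big).\tag{2}$$

### Proofs of Theorems 1 and 2

*Proof of Theorem 1.* **Spectral gap.** Let $G$ be the compact group generated by $\Gamma^N$ and the permutations of the replicas. Then $\Delta(\gamma X)=\epsilon(\gamma)\Delta(X)$ for a character $\epsilon$ of $G$ with $|\epsilon|=1$. So $G$ preserves $\nu_b$.

Let $E_*$ be averaging over $G$. Let $E_{ij}$ be conditional expectation under $\nu_b$ given everything except coordinate $j$ of replica $i$. These operators are orthogonal projections in $L^2(\nu_b)$. The transition operator
$$Q=\frac12E_*+\frac1{2dN}\sum_{i,j}E_{ij}$$
is therefore self-adjoint and positive semidefinite.

Take $F\in L^2(\nu_b)$ and put $g=F\Delta\in L^2(\mu_b^N)$. Let $\Pi_i$ be the orthogonal projection onto $\mathcal O$ in the $i$th replica. The function $(E_{ij}F)\Delta$ is holomorphic in coordinate $j$ of replica $i$. Applying Lemma 1 with the other replicas fixed, and then integrating, gives
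$$\|g-\Pi_ig\|^2\le\kappa\sum_j\|(F-E_{ij}F)\Delta\|^2 .$$
The projections $\Pi_i$ commute. Hence $g_0=\Pi_1\cdots\Pi_Ng\in\mathcal O^{\otimes N}$ satisfies
$$\|g-g_0\|^2\le\sum_i\|g-\Pi_ig\|^2\le\kappa\sum_{i,j}\|(F-E_{ij}F)\Delta\|^2.\tag{3}$$

Now consider the orthogonal projection $Jf=\int_G\overline{\epsilon(\gamma)}f(\gamma\,\cdot)\,d\gamma$ on $L^2(\mu_b^N)$. We have $Jg=(E_*F)\Delta$. On a holomorphic function of one replica, the average over $U(1)$ extracts the homogeneous part of degree $D$, and the average over $K$ then maps it into $S$. Thus $Jg_0$ is an antisymmetric element of $S^{\otimes N}$. Since $\dim S=N$, it equals $\alpha\Delta$ for some constant $\alpha$.

Consequently $\|(E_*F-\alpha)\Delta\|\le\|g-g_0\|$. Dividing (3) by $\|\Delta\|^2$, we obtain, with norms now in $L^2(\nu_b)$,
$$\begin{aligned}\operatorname{Var}F&=\|F-E_*F\|^2+\operatorname{Var}(E_*F)\\&\le\|F-E_*F\|^2+\kappa\sum_{i,j}\|F-E_{ij}F\|^2\\&\le2\kappa dN\,\langle F,(I-Q)F\rangle .\end{aligned}$$
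This is the stated gap.

**Initial distribution.** Carbery and Wright (2001, Theorem 8) show that a nonzero real polynomial $p$ of degree at most $k$, under a Gaussian law, satisfies
$$\Pr\{|p|\le\tau^k\,\mathbb E|p|\}\le Ck\tau$$
for an absolute constant $C$. Apply this to $p=|\Delta|^2$ with $k=2ND$. By (2), its mean under $\mu_0^N$ is $N!$. So, outside an event of probability $\delta/2$, we have $|\Delta|^2\ge N!\,(\delta/(2Ck))^k$.

Assumption 1 gives $0\le b\le\Lambda^2$. In particular $\int|\Delta|^2d\mu_b^N\le N!$. Conditioned on avoiding the exceptional event, the initial law therefore has density at most
$$2e^{\Lambda^2N}(2Ck/\delta)^k$$
with respect to $\nu_b$. Contraction in $L^2(\nu_b)$ at the rate of the spectral gap gives the number of steps.

**One step.** The conditional density of a coordinate $\zeta$ is proportional to $|p(\zeta)|^2e^{-|\zeta|^2-b}$. Here $p$ is a polynomial of degree at most $D$, which we find from $D+1$ values of $\Delta$.

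Cover the disc $|\zeta|\le\Lambda$ by $O(\Lambda^4)$ grid squares of side $1/\Lambda$. Let $\bar b$ equal the value of $b$ at the centre of each square, and $0$ outside the squares. Then $|b-\bar b|\le1$.

Propose from the density proportional to $|p|^2e^{-|\zeta|^2-\bar b}$, and accept with probability $e^{\bar b-b-1}\in[e^{-2},1]$. The real part of the proposal, and its imaginary part given the real part, have explicit densities that are piecewise a polynomial times a Gaussian. The accepted point has exactly the conditional law. □

The next lemma is due to Ermakov and Zolotukhin (1960). We include its short proof.

**Lemma 2.** *Let $X\sim\nu_b$, let $f\in L^2(\mu_b)$, and let $\Pi_S$ be the orthogonal projection onto $S$. Then*
$$\mathbb E\,I_Xf=\Pi_Sf,\qquad\mathbb E\|I_Xf-\Pi_Sf\|^2=N\|f-\Pi_Sf\|^2 .$$

*Proof.* Since $I_X$ fixes $S$, we may assume $f\perp S$. Form $\Delta$ from an orthonormal basis $e_1,\dots,e_N$ of $S\subset L^2(\mu_b)$, so that $\nu_b=|\Delta|^2\mu_b^N/N!$. By Cramer's rule, the $k$th coefficient of $I_Xf$ is $\Delta_k/\Delta$, where $\Delta_k$ has $f$ in place of $e_k$. By (2), this coefficient has mean $0$ and second moment $\|f\|^2$. □

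*Proof of Theorem 2.* Put $a=\Lambda^2/T\le1/12$. Fix $k$, and let $t=k/T$ and $t'=(k+1)/T$. By Assumption 2, $1-a\le\omega_k\le1$. For $h\in S$ we have
$$\|\omega_kh\|_t=\|h\|_{t'},\qquad\|h\|_t\le2\|h\|_{t'} .$$

Let $U_kh=\Pi_S(\omega_kh)$, with the projection taken in $L^2(\mu_{b_t})$. Since $h\in S$,
$$\|\omega_kh-U_kh\|_t\le\|(\omega_k-1)h\|_t\le a\|h\|_t .$$
Pythagoras' theorem now gives
$$(1-4a^2)\|h\|_{t'}\le\|U_kh\|_t\le\|h\|_{t'} .$$

Apply Lemma 2 to $\omega_ke$ for each member $e$ of an orthonormal basis of $(S,\|\cdot\|_t)$. The expected squared Hilbert–Schmidt norm of $\widehat U_k-U_k$ on that space is at most $N^2a^2/m$. By Markov's inequality, its operator norm is at most $a^2$, except with probability $N^2/(ma^2)\le\eta/T$.

So, with probability at least $1-\eta$, for every $k$ and every $h\in S$,
$$(1-6a^2)\|h\|_{t'}\le\|\widehat U_kh\|_t\le(1+2a^2)\|h\|_{t'} .$$
Chain these $T$ inequalities. Since $1-6a^2\ge e^{-12a^2}$ and $12Ta^2\le\eta$, we obtain (1). □

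### Proofs of Proposition 1 and Theorem 3

*Proof of Proposition 1.* **The path.** Near the unit sphere, $A\log|w|^2+L+1>L\ge\varphi$. So $\psi$ is psh on $\mathbb C^n$. On $|w|\le r$ the same expression is at most $-L$, so $\psi=\varphi$ there.

It follows that $\log H$ is psh where $z_0\ne0$. On a neighbourhood of $\{|z|\ge|z_0|\}\setminus\{0\}$ we have $H=c_0|z|$, with $c_0=e^{(L+1)/(2A)}\in[1,e^{1/3}]$. Also $H(0)=0\le H$. Thus $H$ is psh on all of $\mathbb C^d$, and it is $\Gamma$-invariant.

Where $|z|<|z_0|$, we have $H=\max\{|z_0|e^{\varphi(w)/(2A)},\,c_0|z|\}$. Since $L/(2A)\le1/6$, the first term has gradient at most $e^{1/6}(1+\sqrt2/6)<2$ and is at least $e^{-1/6}|x|/\sqrt2$. Therefore
$$H\text{ is 2-Lipschitz},\qquad|x|/2\le H(x)\le2|x| .$$

Consequently $b_t$ vanishes for $|x|\ge4M$ and is $6M$-Lipschitz. For $s\le t$ we have $0\le b_t-b_s\le8M^2(t-s)$. Finally, $|x|^2/2+b_t=\max\{|x|^2/2,\,tMH\}$ is psh. This verifies Assumption 2.

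**The weight $u$.** Where $u\ne0$, we have $|x|\le2$ and
$$|\varphi(w)-\varphi(w/r)|\le L(1-r)\le\frac{L(2L+1)}{2A}\le\frac12 .$$
So $u\le1$. At these points we also have $|x|^2+b_1=|x|^2/2+MH$, because $|x|\le M$.

**The image measure.** Change variables from $(z_0,z)$ to $(\arg z_0,s,w)$ with $s=H(x)$, and integrate out $\arg z_0$. Because $D+n+1=A$,
$$|z_0|^{2D}e^{-MH}\,dx\quad\text{becomes}\quad2\pi\,s^{2A-1}e^{-Ms}\,ds\;e^{-\psi(w)}\,dw.\tag{4}$$
Under $u|z_0|^{2D}\mu_{b_1}$, the variable $w$ therefore has density
$$2\pi^{1-d}e^{-5/2}\Big(\int_0^1s^{2A-1}e^{-Ms}ds\Big)\,e^{-\varphi(w/r)}\,\mathbb 1\{|w|<r\}.$$
Dividing $w$ by $r$ gives the stated measure.

**Its mass.** Everywhere $|x|^2+b_1\ge MH$. So $\|z_0^D\|_1^2$ is at most $\pi^{-d}$ times the total mass of (4). We compare this mass with $cZ_\varphi$ using three facts.

- The density proportional to $s^{2A-1}e^{-Ms}$ has mean $1/2$, so at least half of its mass lies in $[0,1]$.
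- We have $r^{2n}\ge e^{-1}$, since $n\le L$.
- Since $\psi\ge\varphi$ on $\mathbb B$, $A\ge2n$ and $Z_\varphi\ge e^{-L}\operatorname{vol}\mathbb B$,
$$\int e^{-\psi}\le Z_\varphi+e^{-L-1}\frac n{A-n}\operatorname{vol}\mathbb B\le2Z_\varphi .$$

Hence $cZ_\varphi/\|z_0^D\|_1^2\ge e^{-7/2}/4\ge1/133$. □

*Proof of Theorem 3.* Take $\eta=\varepsilon/40$. Suppose first that all draws from the replica laws are exact and that (1) holds. In particular $\widehat U$ is invertible.

Expanding the determinant shows that one replica of $\nu_{b_1}$ has law $\rho\,\mu_{b_1}/N$, where
$$\rho(x)=\sum_k|e_k(x)|^2=\sup_{0\ne h\in S}\frac{|h(x)|^2}{\|h\|_1^2}$$
for any $\|\cdot\|_1$-orthonormal basis $(e_k)$ of $S$. In the same way,
$$\widehat\rho(x)=\sup_{0\ne h\in S}\frac{|h(x)|^2}{\|\widehat Uh\|_0^2}.$$
Taking $h=z_0^D$ shows that the acceptance probability in step 3 is at most $1$. By (1), both $\rho/\widehat\rho$ and $\widehat a/\|z_0^D\|_1^2$ lie in $[e^{-2\eta},e^{2\eta}]$.

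In one trial, the accepted point is distributed according to the sub-probability measure
$$\frac1{N\widehat a}\,\frac{\rho}{\widehat\rho}\;u\,|z_0|^{2D}\,\mu_{b_1}.$$
Let $p$ be its mass. Proposition 1 has three consequences.

- The output has density within a factor $e^{\pm4\eta}$ of that of $P_\varphi$.
- The quantity $N\widehat ap/c$ is within a factor $e^{\pm2\eta}$ of $Z_\varphi$.
- We have $p\ge1/(200N)$.

By Chebyshev's inequality, $O(N/\eta^3)$ trials estimate $p$ within a factor $1\pm\eta$ with probability at least $1-\eta$. In that event at least one trial is accepted.

In total we need $N^2\,\mathrm{poly}(L,1/\varepsilon)$ draws from replica laws. Produce each by Theorem 1, with $\delta$ equal to $\eta$ divided by the number of draws. All of them can then be coupled to exact draws, except with probability $\eta$.

Since $\log N\le n\log(D+1)$ and $n\le L$, each draw costs $N^2\,\mathrm{poly}(L,1/\varepsilon)$ evaluations in expectation. One value of $b_t$ or $u$ needs at most two values of $\varphi$. Stopping the algorithm at $1/\eta$ times its expected cost makes the bound deterministic and adds $\eta$ to the failure probability. The accumulated errors are less than $\varepsilon$, and $N\le N_K(3L^2)$. □

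### Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* Let $N=N_K(D)$, and fix a basis $f_1,\dots,f_N$ of the invariant polynomials of degree at most $D$. Choose $a_1,\dots,a_N\in\mathbb B$ to maximize $|\det(f_k(a_i))|$; these are the classical Fekete points. The maximum is positive. By Cramer's rule there are invariant polynomials $\ell_i$ of degree at most $D$ with
$$\ell_i(a_j)=\delta_{ij},\qquad|\ell_i|\le1\text{ on }\mathbb B.$$

The maximum principle on complex lines through the origin gives $|\ell_i(z)|\le|z|^D$ for $|z|\ge1$. So $|\ell_i|\le e$ on the ball of radius $1+1/D$. By Cauchy's estimate, $\ell_i$ is $3D$-Lipschitz on $\mathbb B$. The function
$$R=\max_i|\ell_i(1-\ell_i)|$$
is therefore $K$-invariant, psh and $9D$-Lipschitz on $\mathbb B$.

Define
$$V_j=\{z\in\mathbb B:\ R(z)<\tfrac14\text{ and }|\ell_i(z)-\delta_{ij}|<\tfrac12\text{ for all }i\}.$$
These sets are $K$-invariant, relatively open and pairwise disjoint. With $\lambda=30n\log(180D)$, put
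$$\varphi_0=\lambda\max\{R,\tfrac15\},\qquad\varphi_j=\begin{cases}\lambda R&\text{on }V_j,\\ \varphi_0&\text{elsewhere}.\end{cases}$$

The set $V_j\cap\{R\le\frac15\}$ is closed, because $|\ell_i-\delta_{ij}|=\frac12$ forces $R\ge\frac14$. Outside that set, $\varphi_j=\varphi_0$. So near every point $\varphi_j$ coincides with $\lambda R$ or with $\varphi_0$. It is thus psh and $9D\lambda$-Lipschitz, and $\varphi_0,\dots,\varphi_N\in\mathcal F(K,L)$.

Every point of $\mathbb B$ within distance $1/(90D)$ of $a_j$ lies in $V_j$ and has $R\le1/10$. These points include a ball of radius $1/(180D)$. Hence
$$\int_{V_j}e^{-\varphi_j}\ge e^{-\lambda/10}(180D)^{-2n}\operatorname{vol}\mathbb B\ge180\,e^{-\lambda/5}\operatorname{vol}\mathbb B\ge180\,Z_{\varphi_0}.$$
It follows that $Z_{\varphi_j}\ge180Z_{\varphi_0}$ and $P_{\varphi_j}(V_j)>0.99$.

Run the algorithm on $\varphi_0$ and on $\varphi_j$ with the same randomness. The two functions agree near every point outside $V_j$, so the runs coincide unless the first one queries a point of $V_j$. Since the $V_j$ are disjoint, the probability of such a query, averaged over $j$, is at most $q/N$.

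An estimator as in the theorem distinguishes $\varphi_j$ from $\varphi_0$ with advantage at least $1/3$. This forces $q\ge N/3$. A sampler as in the theorem outputs a point of $V_j$ with probability at least $0.49$ when run on $\varphi_j$. Counting its output as one more query gives $(q+1)/N\ge0.49$. □

*Proof of Corollary 1.* Theorem 3 shows that (3) implies (2), and (2) clearly implies (1). If (1) holds, apply Theorem 4 with $L=\lceil270\,nD\log(180D)\rceil$. This bounds $N_{K_n}(D)$ by a polynomial in $n$ and $D$. □
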